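# Sharp Limits of Semidefinite Clustering under Small Data-Dependent Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Royer's corrected relaxation of $K$-means recovers a partition exactly even when each observation is displaced by a fixed vector of length at most $\delta$. We ask how much of this guarantee survives when the displacements may depend on the data. For Gaussian noise of any covariance with trace $\gamma^2$ and diverging effective rank, no estimator achieves exact recovery below the squared separation $(4-o(1))\gamma\delta$, whatever the sample size. For isotropic Gaussian noise in growing dimension, slowly many nearly balanced groups and $\delta\sqrt K$ small against the separation, we find the exact constants in two thresholds: the separation needed for exact recovery, and the separation needed to make at most $N$ errors, for $K\ll N\ll n/K$. The semidefinite program, with a slightly modified correction, attains the first. A randomized rounding of it attains the second.

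## 1 Introduction

Clustering splits $n$ points of $\mathbb R^p$ into $K$ groups. Its difficulty is governed by the smallest distance $\Delta$ between two centers. Under isotropic noise of variance $\sigma^2$, comparing pairwise distances requires $\Delta^2\gtrsim\sigma^2\sqrt p$. Methods that pool the observations do much better, and a large enough sample removes the dimension from their requirements.

The semidefinite relaxation of Peng & Wei [14] is such a method. Building on Bunea *et al.* [5], Royer [15] corrected its bias and proved exact recovery in a model where each observation may be displaced by a deterministic vector of length $\delta$. His condition on $\Delta^2$ contains the cross term $\gamma\delta/m$, where $\gamma^2$ is the trace of the noise covariance and $m$ is the smallest group size. For $\delta=0$, Giraud & Verzelen [8] and Fei & Chen [7] showed that the error of semidefinite clustering decays exponentially. Sharp constants were obtained by Ndaoud [12], by Chen & Yang [6], and in [16].

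Displacements caused by preprocessing are functions of the whole sample. Awasthi *et al.* [2] and Patel *et al.* [13] analyze clustering algorithms under bounded perturbations, and [13] proves a minimax lower bound that is exponentially small in the separation. The closest earlier work is that of Awasthi & Vijayaraghavan [3], whose adversary pulls points toward their own centers. They force every locally optimal $K$-means solution to misclassify of order $Kp\sigma^4/\Delta^4$ points, by shifting a centroid along the noise of a few observations, and they match this up to logarithms. We use the same mechanism. Their lower bound concerns $K$-means solutions and does not determine constants.

In this work we let Royer's displacements depend on the data, and we prove lower bounds for all estimators. The cross term becomes $4\gamma\delta$, with no division by $m$. For isotropic Gaussian noise, under the balance and growth conditions of Theorem 3, the threshold for exact recovery solves
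$$\Delta^2=4\gamma\delta+\sqrt{8\,(\sigma^2\Delta^2+2p\sigma^4/m)\log n}.$$
If $N$ errors are allowed, $4\gamma\delta$ becomes $2\gamma\delta\sqrt{K/N}$ and $\log n$ becomes $\log(n/N)$. The matching estimators run in polynomial time, and their guarantees extend to heteroscedastic subgaussian noise.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $|\cdot|_{op}$ and $|\cdot|_F$ for the operator and Frobenius norms, and $e_a$ for the canonical basis vectors. We set $0/0=0$. The letter $C$ and the symbol $\lesssim$ involve absolute constants. In asymptotic statements all parameters may vary with $n$, and $x\ll y$ means $x=o(y)$.

## 2 Probabilistic modeling of perturbed clusters

**Hypothesis 1.** The partition $\mathcal G=\{G_1,\dots,G_K\}$ of $[n]$ has $K\ge2$ groups, each of size at least $m$. The centers satisfy $|\mu_k-\mu_l|\ge\Delta$ for $k\ne l$. For $a\in G_k$ we observe
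$$X_a=Y_a+U_a,\qquad Y_a=\mu_k+E_a .$$
The $E_a$ are independent and centered, with $\mathbb E e^{\langle x,E_a\rangle}\le e^{x^T\Sigma_ax/2}$ for all $x$. The $U_a$ are arbitrary random vectors with $|U_a|\le\delta$.

The model of [15] is the case of deterministic $U_a$. As there, we put
$$\sigma^2=\max_a|\Sigma_a|_{op}>0,\qquad \mathcal V^2=\max_a|\Sigma_a|_F,\qquad \gamma^2=\max_a\operatorname{tr}\Sigma_a,\qquad r_*=\gamma^2/\sigma^2 .$$

An estimator returns a partition $\widehat{\mathcal G}$ into $K$ parts. It may use random coins independent of $(E,U)$. Its number of errors is $\operatorname{err}=\min_\pi\sum_k|G_k\setminus\widehat G_{\pi(k)}|$, where $\pi$ ranges over permutations.

For lower bounds we take $E_a\sim\mathcal N(0,\Sigma)$ and define
$$\mathcal P_N(\Delta)=\inf_{\widehat{\mathcal G}}\ \sup_{\mathcal G,\mu,U}\ \mathbb P[\operatorname{err}>N].$$
The supremum is over Hypothesis 1, and the estimator knows $\Sigma,K,m,\Delta,\delta$.

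## 3 Thresholds for exact and approximate recovery

Let $a\in G_1$. In squared distance, $Y_a$ is closer to $\mu_1$ than to $\mu_2$ by about $\Delta^2$. Translate the rest of $G_1$ by $\delta$ away from $Y_a$, and translate $G_2$ by $\delta$ toward it. Since $|E_a|\approx\gamma$, this advantage drops by about $4\gamma\delta$. Our first theorem shows that no estimator can undo such a move.

**Theorem 1.** *Let $\Sigma$ be any covariance, $0<\varepsilon<1/2$ and $m\ge4$.*

*(i) If $n>Km$ and $\Delta^2\le4(1-2\varepsilon)\gamma\delta$, then $\mathcal P_0(\Delta)\ge\frac12-8e^{-\varepsilon^2r_*/4}$.*

*(ii) Let $1\le j\le m/8$ be an integer with $n\ge K(m+j)$, and put $N=(1-\varepsilon)Kj/2$. If $\Delta^2\le4(1-2\varepsilon)\gamma\delta/\sqrt{2j}$, then*
$$\mathcal P_N(\Delta)\ge1-e^{-\varepsilon^2Kj/2}-2K^2e^{-\varepsilon^2r_*/4}.$$

We now construct matching estimators. Let $B^*_{ab}=1/|G_k|$ if $a,b\in G_k$, and $B^*_{ab}=0$ if $a,b$ are in different groups. Let $\mathcal C$ be the set of positive semidefinite $n\times n$ matrices with nonnegative entries and unit row sums. Let $\mathcal C_K$ consist of those with trace $K$. Define
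$$V(a,b)=\max_{c,d\notin\{a,b\}}\frac{|\langle X_a-X_b,X_c-X_d\rangle|}{|X_a-X_b|+|X_c-X_d|}.$$
Let $b_1,b_2\ne a$ give the two smallest values of $V(a,\cdot)$. Let $\widehat\Gamma$ be diagonal with $\widehat\Gamma_{aa}=\langle X_a-X_{b_1},X_a-X_{b_2}\rangle$, and set
$$W=(\langle X_a,X_b\rangle)_{a,b}-\widehat\Gamma,\qquad \widehat B\in\operatorname*{argmax}_{B\in\mathcal C_K}\langle W,B\rangle .$$
This is the estimator of [15], except for the term $|X_a-X_b|$ in the denominator of $V$. We add it because a perturbation can rotate a short vector $X_c-X_d$ at will.

**Proposition 1.** *Assume Hypothesis 1 with $m\ge3$, and let $w=\delta+\sigma\sqrt{\log n}$. With probability at least $1-C/n$,*
$$\max_a\big|\widehat\Gamma_{aa}-|E_a|^2\big|\lesssim w(w+\gamma).$$
*On the same event, single linkage on $V$ returns $\mathcal G$ if $\Delta^2\ge Cw(w+\gamma)$.*

Put $A_0=4\gamma\delta$, $A_N=2\gamma\delta\sqrt{K/N}$ for $N\ge1$, and $L_N=\log(nK/(N\vee1))$. Define
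$$\nu^2=\sigma^2\Delta^2+\frac{2\mathcal V^4}{m},\qquad \phi=\frac{A_N}{\Delta^2},\qquad \tau=\frac{\sqrt{8\nu^2L_N}}{\Delta^2}.$$
The ratios $\phi$ and $\tau$ are the shares of $\Delta^2$ used up by the perturbation and by the noise. Multiplying $\Delta$ by $u\ge1$ divides $\phi+\tau$ by a factor between $u$ and $u^2$. So there is a unique separation $\Delta_N$ at which $\phi+\tau=1$:
$$\Delta_N^2=A_N+\sqrt{8\,(\sigma^2\Delta_N^2+2\mathcal V^4/m)\,L_N}.\tag{1}$$

When $N>0$ we round $\widehat B$ in three steps. Unlike $\widehat B$, the rounding uses the values of $m,\Delta,\phi,\tau$.

1. Equip $\mathbb R^n$ with the norm $\|u\|^2=u^T(W+m\Delta^2I)u$, and return any partition if this form is not positive definite. Apply a polynomial-time constant-factor approximation of $K$-means [10] to the columns of $\widehat B$. Call the resulting centers $\widehat g_1,\dots,\widehat g_K$.
2. Compute $\widehat S_{al}=(e_a-\widehat g_l)^TW(e_a-\widehat g_l)$. With $h=(1-\tau+\phi)\Delta^2/2$, let $q_a$ be the Euclidean projection of $(-\widehat S_{al}/h)_{l\le K}$ on the probability simplex.
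3. Independently for each $a$, put $a$ in group $l$ with probability $q_{al}^2/|q_a|^2$.

**Theorem 2.** *Fix $\varepsilon>0$. Assume Hypothesis 1, $m\to\infty$ and*
$$\mathcal R:=\sigma^2n+\mathcal V^2\sqrt n+\gamma\sigma\sqrt{\log n}+\gamma\delta\sqrt n+\delta^2n\ \ll\ m\Delta^2.\tag{2}$$

*(i) If $\Delta\ge(1+\varepsilon)\Delta_0$, then $\widehat B=B^*$ with probability tending to one.*

*(ii) If $1\ll N\ll m$ and $\Delta\ge(1+\varepsilon)\Delta_N$, then the rounded partition has $\operatorname{err}\le N$ with probability tending to one.*

**Optimality.** For isotropic noise, both terms of (1) are exact, and so is the way they add.

**Theorem 3.** *Let $\Sigma=\sigma^2I_p$ and $m\to\infty$. Let $N=0$ or $K\ll N\ll m$. Assume*
$$K\ll L_N,\qquad \log K\ll p,\qquad K\delta^2\ll\Delta_N^2,\qquad m/L_N\le n-Km\ll n .$$
*Fix $0<\varepsilon<1$.*

*(i) If $\Delta\ge(1+\varepsilon)\Delta_N$, then $\mathcal P_N(\Delta)\to0$, and the estimators of Theorem 2 achieve this.*

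*(ii) If $\Delta\le(1-\varepsilon)\Delta_N$, then $\mathcal P_N(\Delta)\to1$ when $N>0$, and $\liminf\mathcal P_0(\Delta)\ge1/2$ when $N=0$.*

The last assumption says that the groups are nearly balanced, with a little freedom in their sizes. For $\delta=N=0$, equation (1) gives the cutoff $4\sigma^2\big(1+\sqrt{1+p/(m\log n)}\big)\log n$ of [6, 12]. When $p\lesssim m\log n$, this cutoff already moves at $\delta\asymp\sigma\log n/\sqrt p$.

As an example, take $K=2$, $p=n$ and $\delta=\sigma$, so that the perturbation is $\sqrt n$ times shorter than the noise. Deterministic displacements allow exact recovery at $\Delta^2\asymp\sigma^2\log n$ [15]. With data-dependent ones the threshold is $\Delta_0^2\sim4\sigma^2\sqrt n$.

**Effective dimension.** Without perturbation, the effective dimension in [8] is $\mathcal V^4/\sigma^4$, which can be far smaller than Royer's $r_*$. Under data-dependent perturbations the trace $\gamma^2=r_*\sigma^2$ cannot be avoided, whatever the spectrum.

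**Corollary 1.** *Let $\Sigma$ be any covariance and $N_*=4K\gamma^2\delta^2/\Delta^4$. Assume (2), $n-Km\ge2N_*$ and*
$$\sigma^2\log n+\mathcal V^2\sqrt{\log n/m}\ \ll\ \Delta^2\ \ll\ \gamma\delta .$$
*Then $\mathcal P_{(1+\varepsilon)N_*}(\Delta)\to0$ and $\mathcal P_{(1-\varepsilon)N_*}(\Delta)\to1$ for every fixed $0<\varepsilon<1$.*

In this regime the minimax number of errors is $(1+o(1))N_*$. It decays polynomially in $\Delta$ and does not depend on $n$.

The next statement needs no condition like (2). It covers the scale $\delta\asymp\sigma\sqrt{\log n}$ singled out in [15], where single linkage on $V$ turns out to be rate-optimal.

**Corollary 2.** *Let $\Sigma$ be any covariance, $m\ge4$, $n>Km$ and $\delta\ge\sigma\sqrt{\log n}$. If $\Delta^2\ge C\delta(\gamma+\delta)$, then $\mathcal P_0(\Delta)\le C/n$. If $\Delta^2\le\delta(\gamma+\delta)/4$, then $\mathcal P_0(\Delta)\ge1/4$.*

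**The term $\delta^2n$.** Theorem 1 of [15] has $\delta^2(\sqrt n+m)$ where (2) has $\delta^2n$. The larger term is needed by this program in general, even for deterministic displacements.

Take $p=1$ and no noise. Place one group of $n-m$ points half at $-\delta$ and half at $\delta$, and another group of $m\ge3$ points at $\Delta>4\delta$, with $n-m\ge6$. Both versions of the correction vanish. The true partition has $K$-means cost $(n-m)\delta^2$, while isolating the points at $-\delta$ costs less than $m\Delta^2$. So $B^*$ is not a maximizer when $m\Delta^2\le(n-m)\delta^2$. In the proof in [15], the bound $|W_1|_{op}\le\delta^2\sqrt n$ should read $|W_1|_{op}\le\delta^2n$.

## 4 Adaptation to an unknown number of groups

The trace penalty of [15] reaches the same threshold without knowledge of $K$. Let
$$\widetilde B\in\operatorname*{argmax}_{B\in\mathcal C}\ \langle W,B\rangle-\kappa\operatorname{tr}B .$$

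**Theorem 4.** *Under the assumptions of Theorem 2(i), if $\mathcal R\ll\kappa\ll m\Delta^2$, then $\widetilde B=B^*$ with probability tending to one.*

## 5 Conclusion

Royer's separating rate does not extend to displacements that depend on the data. The obstruction is a term $4\gamma\delta$ that more observations do not reduce. In the setting of Theorem 3, the corrected semidefinite program pays exactly this price.

We have not determined the constants when $K\delta^2$ is comparable to $\Delta^2$, when $K\gtrsim L_N$ and the noise term matters, or when anisotropic noise and perturbation contribute comparably.

## References

1. D. Achlioptas, A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.
2. P. Awasthi, V. Chatziafratis, X. Chen, A. Vijayaraghavan. Adversarially robust low dimensional representations. arXiv:1911.13268.
3. P. Awasthi, A. Vijayaraghavan. Clustering semi-random mixtures of Gaussians. arXiv:1711.08841.
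4. B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.
5. F. Bunea, C. Giraud, M. Royer, N. Verzelen. PECOK: a convex optimization approach to variable clustering. arXiv:1606.05100.
6. X. Chen, Y. Yang. Cutoff for exact recovery of Gaussian mixture models. arXiv:2001.01194.
7. Y. Fei, Y. Chen. Hidden integrality of SDP relaxations for sub-Gaussian mixture models. *COLT*, 2018.
8. C. Giraud, N. Verzelen. Partial recovery bounds for clustering with the relaxed $K$-means. arXiv:1807.07547.
9. D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 2012.
10. K. Jain, V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 2001.
11. B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
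12. M. Ndaoud. Sharp optimal recovery in the two-component Gaussian mixture model. arXiv:1812.08078.
13. D. Patel, H. Shen, S. Bhamidi, Y. Liu, V. Pipiras. Consistency of Lloyd's algorithm under perturbations. arXiv:2309.00578.
14. J. Peng, Y. Wei. Approximating $K$-means-type clustering via semidefinite programming. *SIAM J. Optim.*, 2007.
15. M. Royer. Adaptive clustering through semidefinite programming. arXiv:1705.06615.
16. Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677.

# Appendix

## A Intermediate results

### A.1 Hiding labels

Arrange the labels on a cycle with $K$ edges $\{k,k+1\}$. For $K=2$ there are two parallel edges.

**Lemma 1.** *Let $\omega>0$, $0\le\lambda\le1$ and $0\le\beta\le1/2$. Attach each point $a$ of a finite set $S$ to an edge, with endpoints $(k_a,l_a)$ taken in some order. Suppose that $|S|\le1$ and put $s=1$, or that each edge carries at most $j$ points and put $s=2j$. Let $c_k\sim\mathcal N(0,\omega\Sigma)$ and $E_a\sim\mathcal N(0,\Sigma)$ be independent, and*
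$$Y_a=\tfrac\lambda2(c_{k_a}+c_{l_a})+\beta(c_{k_a}-c_{l_a})+E_a .\tag{3}$$
*There is a linear map $(c,Y)\mapsto(c',Y')$ such that the law of $(c',Y')$ does not depend on the orders of the endpoints. The differences $c_k'-c_k$ and $Y_a'-Y_a$ take at most $3K$ distinct values. Each has law $\mathcal N(0,u^2\Sigma)$ for some $0\le u\le\beta\omega\sqrt s$.*

*Proof.* Let $\mathbf Z$ have rows $c_k/\sqrt\omega$ followed by the $E_a$. These rows are i.i.d. $\mathcal N(0,\Sigma)$, so $\mathbf Z^Tx\sim\mathcal N(0,|x|^2\Sigma)$ for every $x$. Let $\Theta$ have rows $\beta\sqrt\omega\,(e_{k_a}-e_{l_a})^T$, and put
$$\Omega=\begin{pmatrix}0&-\Theta^T\\ \Theta&0\end{pmatrix}.$$
Define $c'_k/\sqrt\omega$ and $E'_a$ as the rows of $e^\Omega\mathbf Z$, and set $Y'_a=\frac\lambda2(c'_{k_a}+c'_{l_a})+E'_a$. Since $e^\Omega$ is orthogonal, $(c',E')$ has the law of $(c,E)$. This proves the first claim.

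As $\Omega$ is skew-symmetric, the spectral theorem gives
$$|(e^{-\Omega}-I)x|\le|\Omega x|,\qquad |(e^{-\Omega}-I+\Omega)x|\le|\Omega^2x|/2 .$$
For $c_k'-c_k$ this yields $u\le\sqrt\omega\,|\Theta e_k|\le\beta\omega\sqrt s$. With $(k,l)=(k_a,l_a)$ we have
$$Y'_a-Y_a=\tfrac\lambda2(c'_k+c'_l-c_k-c_l)+[(e^\Omega-I-\Omega)\mathbf Z]_a .$$
This depends on $a$ only through $(k,l)$, which takes at most $2K$ values. It satisfies
$$u\le\tfrac{\sqrt\omega}2\big(\lambda|\Theta(e_k+e_l)|+\beta|\Theta(e_k-e_l)|\big).$$
Points with endpoints $\{k,l\}$ do not contribute to $\Theta(e_k+e_l)$, so its norm is at most $\beta\sqrt{\omega s}$. The other norm is at most $2\beta\sqrt{\omega s}$. Hence $u\le\beta\omega\sqrt s$. ∎

**Lemma 2.** *Suppose that known sets of anchors $I_k\subset G_k$ satisfy $|I_k|\ge m$ and $|G_k\setminus I_k|\le m/4$. From $\widehat{\mathcal G}$ and the $I_k$ one can compute labels for the other points, of which at most $\operatorname{err}$ are wrong.*

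*Proof.* Label an estimated group $k$ if it contains more than half of $I_k$. Choose any such $k$ if there are several, and any label if there is none.

Index the estimated groups by an optimal matching. Call $k$ bad if $\widehat G_k$ contains at most half of $I_k$. If $t$ indices are bad, the anchors contribute at least $tm/2$ to $\operatorname{err}$. If $\widehat G_k$ is not labeled $k$, then either $k$ is bad or $\widehat G_k$ holds the majority of $I_l$ for a bad $l$. This happens for at most $2t$ indices, which create at most $2t\cdot m/4$ new errors. ∎

### A.2 Controls on the noise

Let $\mathbf M,\mathbf E,\mathbf U$ be the matrices whose rows are the centers, noises and perturbations of the $n$ points, and let $\mathbf F=\mathbf E+\mathbf U$. Let $H$ be $\mathbf E\mathbf E^T$ with its diagonal set to zero. Let $\Pi$ be the projection on the span of the centers. The next lemma is proved in Appendix C.

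**Lemma 3.** *With probability at least $1-C/n$, the following hold.*

*(a) $|H|_{op}\lesssim\mathcal V^2\sqrt n+\sigma^2n$ and $|\mathbf E\Pi|_{op}\lesssim\sigma\sqrt n$.*

*(b) For every nonempty set $S$ of rows, $|\mathbf E_S|_{op}\le\gamma+C\sigma\sqrt{|S|\log(en/|S|)}$.*

*(c) $|\langle E_a,y\rangle|\lesssim\sigma\sqrt{\log n}\,|y|$ for all $a$ and all $y$ of the form $\mu_k-\mu_l$, $E_b$ or $Y_c-Y_d$ with $b,c,d\ne a$.*

Write $W=\mathbf M\mathbf M^T+\mathbf M\mathbf F^T+\mathbf F\mathbf M^T+\widetilde H$, where
$$\widetilde H=H+\mathbf U\mathbf E^T+\mathbf F\mathbf U^T+\operatorname{diag}(|E_a|^2-\widehat\Gamma_{aa}).$$
We have $|\mathbf U|_{op}\le\delta\sqrt n$. So on the event of Lemma 3, which is also that of Proposition 1,
$$|\widetilde H|_{op}+|\mathbf F\Pi|_{op}^2+\delta\sqrt n\,|\mathbf F|_{op}\lesssim\mathcal R.\tag{4}$$
Under (2), put $\eta=\mathcal R/(m\Delta^2)\to0$. Then (4) gives, uniformly in $u\in\mathbb R^n$,
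$$u^TWu=|\mathbf M^Tu|^2+O(\sqrt\eta)\big(|\mathbf M^Tu|^2+m\Delta^2|u|^2\big).\tag{5}$$

### A.3 Margins

Let $g_k=\mathbf 1_{G_k}/|G_k|$, $P=I-B^*$ and $D_{kl}=|\mu_k-\mu_l|^2$. Define the oracle scores $S_{al}=(e_a-g_l)^TW(e_a-g_l)$. The splitting along $B^*$ in the next lemma follows [5]. The idea of comparing the program with an oracle classifier comes from [7].

**Lemma 4.** *For symmetric $T$ and $B\in\mathcal C$,*
$$\langle T,B^*-B\rangle=\sum_{k\ne l}\sum_{a\in G_k,\,b\in G_l}B_{ab}\,(g_k-g_l)^TT\Big(e_a-e_b-\frac{g_k-g_l}2\Big)-\langle PTP,B\rangle .$$

*Proof.* For $a\in G_k$ and $b\in G_l$,
$$(T-PTP)_{ab}=e_a^TTg_l+g_k^TTe_b-g_k^TTg_l .$$
Subtract $z_a+z_b$, where $z_a=e_a^TTg_k-g_k^TTg_k/2$. This does not change the scalar product with $B^*-B$, whose row sums vanish. The result is zero when $k=l$, and minus the coefficient of $B_{ab}$ above otherwise. Finally $\langle PTP,B^*\rangle=0$. ∎

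**Lemma 5.** *Assume (2) and $m\to\infty$. Let $0<N'\ll m$ and $L'=\log(nK/N')$, and suppose $\tau':=\sqrt{8\nu^2L'}/\Delta^2\le1$. With probability tending to one there are $f_a,\pi_{al}\ge0$ such that, uniformly over $a\in G_k$ and $l\ne k$,*
$$S_{al}-S_{ak}\ge(1-o(1))D_{kl}-\tfrac{\tau'}2(D_{kl}+\Delta^2)-f_a-\pi_{ak}-\pi_{al},$$
*and*
$$\sum_af_a=o(N'\Delta^2),\qquad\sum_{a,l}\pi_{al}^2\le(4+o(1))K\gamma^2\delta^2+o(N'\Delta^4).$$
*If $N'=1$, then also $\pi_{al}\le2\gamma\delta$.*

*Proof.* Put $v=\mu_k-\mu_l$ and $x=g_k-g_l$, so that $|x|^2\le2/m$. Then
$$S_{al}-S_{ak}=x^TW(2e_a-g_k-g_l)=D_{kl}+2\langle v,\mathbf F^T(e_a-g_l)\rangle+x^T\widetilde H(2e_a-g_k-g_l).$$
By (4) and Proposition 1, each of the terms
$$\langle v,\mathbf F^Tg_l\rangle,\quad\langle v,U_a\rangle,\quad x^T\widetilde H(g_k+g_l),\quad\langle\mathbf F^Tx,U_a\rangle,\quad x_a(|E_a|^2-\widehat\Gamma_{aa})$$
is $O(\sqrt\eta)D_{kl}$. With $\bar U_l=\mathbf U^Tg_l$, we obtain
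$$S_{al}-S_{ak}=(1+o(1))D_{kl}+2\xi_{al}+2\langle E_a,\bar U_k-\bar U_l\rangle,\qquad \xi_{al}=\Big\langle E_a,\ v+\sum_{b\ne a}x_bE_b\Big\rangle .$$

*Control of the noise.* Take $t=\tau'\Delta^2/(2\nu^2)$. Then $t\le1/(2\sigma^2)$ and $L'=t\tau'\Delta^2/4$. Lemma 7 gives
$$\log\mathbb Ee^{-t\xi_{al}}\le(1+1/m)\,t\tau'D_{kl}/4 .$$
Hence $z_{al}=-\xi_{al}-(1+1/m)\tau'D_{kl}/4-\tau'\Delta^2/4$ satisfies $\mathbb E(z_{al})_+\le e^{-L'}/t$. Set $f_a=2\sum_{l\ne k}(z_{al})_+$. Then $\mathbb E\sum_af_a\le N'\Delta^2/(2L')$. Since $L'\to\infty$, Markov's inequality gives the claim on $f$.

*Control of the perturbation.* Let $t_0=\eta^{-1/4}\Delta$. As $K\delta^2\le\eta\Delta^2$, we have $\delta t_0=o(\Delta^2)$. Define
$$\pi_{al}=2\big(|\langle E_a,\bar U_l\rangle|-\delta t_0\big)_+ .$$
Fix $l$ and let $S=\{a:\pi_{al}>0\}$. We use Lemma 3(b) and the inequality $|S|\log(en/|S|)\le|S|L'+N'$:
$$\tfrac14\sum_a\pi_{al}^2+\delta^2t_0^2|S|\le\delta^2|\mathbf E_S|_{op}^2\le\delta^2\Big[(1+\eta^{1/4})\gamma^2+C\eta^{-1/4}\sigma^2(|S|L'+N')\Big].$$
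Since $\sigma^2L'\le\Delta^2$, the term in $|S|$ on the left eventually dominates the one on the right. Summing over $l$ and using $K\delta^2\sigma^2\le\eta^2\Delta^4$ gives the bound on $\sum\pi_{al}^2$.

If $N'=1$, then $\sigma^2\log n\le\Delta^2$. Lemma 3(b) then gives $|E_a|\le\gamma+t_0$ eventually, so $\pi_{al}\le2\gamma\delta$. ∎

## B Main proofs

### B.1 Proof of Theorem 1

We start with (ii). Attach $j$ points to each edge and call their set $S$. Give each of them one of its two endpoints as label, uniformly and independently. Split the other points into fixed anchor sets of size at least $m$. Draw
$$\mu_k\sim\mathcal N(0,\omega\Sigma)\ \text{independently},\qquad \omega=\frac{\Delta^2}{2(1-\varepsilon)\gamma^2}.$$

The points of $S$ satisfy (3) with $c=\mu$, $\lambda=1$ and $\beta=1/2$. Apply Lemma 1. Put $X_a=Y'_a$ on $S$, and $X_a=c'_k+E_a$ for the anchors of group $k$. Then $X$ is independent of the labels of $S$. By Lemma 2 and Hoeffding's inequality, any estimator applied to $X$ satisfies
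$$\mathbb P[\operatorname{err}\le(1-\varepsilon)Kj/2]\le e^{-\varepsilon^2Kj/2}.$$

Now apply the Gaussian bounds (12) of Appendix C. Outside an event of probability $(K^2/2+3K)e^{-\varepsilon^2r_*/4}\le2K^2e^{-\varepsilon^2r_*/4}$, the centers are $\Delta$-separated and
$$\max_a|X_a-Y_a|\le\frac\omega2\sqrt{2j}\,(1+\varepsilon)\gamma\le\frac{(1+\varepsilon)(1-2\varepsilon)}{1-\varepsilon}\,\delta\le\delta .$$
The adversary outputs $X$ when it respects this budget, and $Y$ otherwise. Averaging over the labels and centers proves (ii).

For (i), apply the same construction to two groups with $|S|=s=1$. Give the other groups fixed centers, far enough apart and away that they violate the separation with probability at most $e^{-\varepsilon^2r_*/4}$. The hidden label is missed with probability at least $1/2$, and there are at most eight exceptional events. ∎

### B.2 Proof of Proposition 1

Work on the event of Lemma 3 and put $\bar\gamma=\gamma+w$. For $a\ne b$ and any difference $v$ of centers,
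$$|F_a|\lesssim\bar\gamma,\qquad|\langle F_a,F_b\rangle|+\big||F_a|^2-|E_a|^2\big|\lesssim w\bar\gamma,\qquad|\langle F_a,v\rangle|\lesssim w|v|.\tag{6}$$

Write $x=X_a-X_b$ and $y=X_c-X_d$. If $a,b$ are in the same group, Lemma 3(c) gives $|\langle x,y\rangle|\lesssim w(|x|+|y|+\delta)$. When $|x|+|y|<\delta$, the ratio defining $V$ is at most $\delta$. In both cases it is $\lesssim w$, so $V(a,b)\le C_1w$ for an absolute constant $C_1$.

Conversely, suppose that $a\in G_k$, $b\in G_l$, $k\ne l$ and $V(a,b)\le C_1w$. Choose $c\in G_k\setminus\{a\}$ and $d\in G_l\setminus\{b\}$, and let $v=\mu_k-\mu_l$. By (6),
$$|v|^2-Cw(|v|+\bar\gamma)\le\langle x,y\rangle\lesssim w(|v|+\bar\gamma).$$
Hence $|v|^2\lesssim w\bar\gamma$. This proves the claim on single linkage.

Since $m\ge3$, we have $V(a,b_i)\le C_1w$ for $i=1,2$. The corresponding differences of centers therefore satisfy $|v_i|^2\lesssim w\bar\gamma$. Expanding $\widehat\Gamma_{aa}=\langle v_1+F_a-F_{b_1},\,v_2+F_a-F_{b_2}\rangle$ and using (6) proves the first claim. ∎

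### B.3 Proof of Theorems 2 and 4

After renaming $\varepsilon$, we have $\phi+\tau\le1-\varepsilon$. Put $d_{kl}=(g_k-g_l)^TW(g_k-g_l)$, which equals $(1+o(1))D_{kl}$ by (5). For $a\in G_k$, put $y_{al}=d_{kl}-(S_{al}-S_{ak})$. In Lemma 4 with $T=W$, the coefficient of $B_{ab}$ is $\frac12(d_{kl}-y_{al}-y_{bk})$.

*A bound for all points.* Apply Lemma 5 with $N'=N\vee1$. We claim that eventually
$$y_{al}\le\big(\tfrac12-\tfrac\varepsilon4\big)(D_{kl}+\Delta^2)+f'_a,\tag{7}$$
where $f'=0$ if $N=0$, and $\sum_af'_a=O(N\Delta^2)$ otherwise.

For $N=0$, this follows from $f_a=o(\Delta^2)$ and $\pi_{ak}+\pi_{al}\le\phi\Delta^2$. For $N>0$, use $\pi\le\varepsilon\Delta^2/8+2\pi^2/(\varepsilon\Delta^2)$ and take $f'_a=f_a+2\sum_l\pi_{al}^2/(\varepsilon\Delta^2)$.

*A better bound for most points.* Apply Lemma 5 again, now with $N'=\eta m$. The definition of $\eta$ gives
$$\nu^2/\Delta^4\le3\eta m/n,\qquad L'\le2\log(n/m)+\log(1/\eta),\qquad K\gamma^2\delta^2\le\eta N'\Delta^4 .$$
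Thus $\tau'\to0$ and $\sum\pi_{al}^2=o(N'\Delta^4)$. It follows that
$$y_{al}\le\varepsilon D_{kl}/4\quad\text{for all }l\ne k,\tag{8}$$
for every $a$ outside a set $\mathcal S$ with $|\mathcal S|=o(\eta m)$.

Let $T_{ab}=1$ if $a,b\in\mathcal S$ lie in different groups, and $T_{ab}=0$ otherwise. By (7) and (8),
$$d_{kl}-y_{al}-y_{bk}\ge\varepsilon D_{kl}/5-\Delta^2T_{ab}-f'_a-f'_b .\tag{9}$$

*The semidefinite program.* For $B\in\mathcal C$ define
$$x=\sum_{k\ne l}\sum_{a\in G_k,\,b\in G_l}B_{ab},\qquad \mathcal L=\sum_{k\ne l}\sum_{a\in G_k,\,b\in G_l}B_{ab}D_{kl}\ \ge\ \Delta^2x,\qquad t=\operatorname{tr}(PBP)\ge0 .$$
The unit row sums give $\operatorname{tr}(B^*B)\ge K-x/m$, so $\operatorname{tr}B-K\ge t-x/m$. Since $P\mathbf M=0$, (4) gives $\langle PWP,B\rangle\le C\mathcal Rt$.

The matrix $T$ satisfies $|T|_{op}\le|\mathcal S|$, $0\le g_k^TTe_a\le|\mathcal S|/m$ and $g_k^TTg_k=0$. Lemma 4 applied to $T$ therefore gives $\langle T,B\rangle\le|\mathcal S|(t+2x/m)$.

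Let $\mathcal R\ll\kappa\ll m\Delta^2$, and note that $\Delta^2|\mathcal S|=o(\mathcal R)$. Combining these bounds with (9), we get for all $B\in\mathcal C$
$$\langle W,B^*-B\rangle+\kappa(\operatorname{tr}B-K)\ge\Big(\frac\varepsilon{10}-o(1)\Big)\mathcal L+\frac\kappa2\,t-\sum_af'_a .\tag{10}$$
The left side is nonpositive at $\widehat B$ and at $\widetilde B$. If $N=0$, both matrices therefore have $\mathcal L=t=0$. They are then block diagonal and constant on blocks, so they equal $B^*$. This proves Theorem 2(i) and Theorem 4.

*The centers.* Let $N>0$. By (10), $\widehat B$ has $\mathcal L=O(N\Delta^2)$. Its eigenvalues lie in $[0,1]$, so $|\widehat B-B^*|_F^2\le2x/m$. Jensen's inequality gives $|\mathbf M^T(\widehat B-B^*)|_F^2\le\mathcal L$.

By (5), $\|u\|^2=(1+o(1))(|\mathbf M^Tu|^2+m\Delta^2|u|^2)$. The centers $g_1,\dots,g_K$ thus have $K$-means cost $O(N\Delta^2)$ in step 1, and so do the computed centers. By the triangle inequality,
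$$m\sum_k\min_l\|g_k-\widehat g_l\|^2=O(N\Delta^2).$$
The $g_k$ are at least $(1-o(1))\Delta$ apart and $N\ll m$. After relabeling, $r_l=\widehat g_l-g_l$ therefore satisfies $\sum_l\|r_l\|^2=O(N\Delta^2/m)$.

*The scores.* For $a\in G_k$ and any $l$,
$$\widehat S_{al}-S_{al}=-2(PWr_l)_a-2(g_k-g_l)^TWr_l+r_l^TWr_l .$$
The last two terms are $o(D_{kl}+\Delta^2)$, because $|u^TWu'|\le3\|u\|\|u'\|$. For the first, $PWr_l=P(\mathbf F\mathbf M^Tr_l+\widetilde Hr_l)$, so (4) yields
$$\sum_l|PWr_l|^2\lesssim\mathcal R\sum_l\|r_l\|^2=o(N\Delta^4).$$
Take $f,\pi$ from Lemma 5 with $N'=N$, and put $\pi'_{al}=\pi_{al}+2|(PWr_l)_a|$. Then $\sum_{a,l}\pi'^2_{al}\le(\phi^2+o(1))N\Delta^4$.

All but $o(N)$ points have $f_a\le\varepsilon\Delta^2/4$. Since $h\le(1-\tau-\varepsilon/2)\Delta^2$, these points satisfy
$$(\widehat S_{al}+\pi'_{al})-(\widehat S_{ak}-\pi'_{ak})\ge h\quad\text{for all }l\ne k .$$

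*The random assignment.* A vector $z$ projects on the vertex $e_k$ of the simplex whenever $z_k-z_l\ge1$ for all $l\ne k$. The projection is $1$-Lipschitz. Hence these points have $|q_a-e_k|^2\le\sum_l\pi'^2_{al}/h^2$. Their probability of being misclassified is
$$1-\frac{q_{ak}^2}{|q_a|^2}=\operatorname{dist}(e_k,\mathbb Rq_a)^2\le|q_a-e_k|^2 .$$
As $h\ge(\phi+\varepsilon/2)\Delta^2$ and $\phi\le1$, the expected number of errors given the data is at most $\big((1+\varepsilon/2)^{-2}+o(1)\big)N$. The assignments are independent and $N\to\infty$, so Chebyshev's inequality proves Theorem 2(ii). ∎

### B.4 Proof of Theorem 3

Take $\sigma=1$, so that $\gamma=\mathcal V^2=\sqrt p$, and write $L=L_N$. By (1),
$$\Delta_N^2\ge\max\big(8L,\ 4\sqrt{pL/m},\ A_N\big).$$
Together with the assumptions, this implies (2) for $\Delta\ge\Delta_N$. Part (i) then follows from Theorem 2.

For (ii), monotonicity lets us take $\Delta=(1-\varepsilon)\Delta_N$. It suffices to treat subsequences on which $\tau\to\tau_0$ and $\phi\to\phi_0$. These limits are finite, and $\tau_0+\phi_0>1$. The assumptions also give
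$$\log\big(m/(N\vee1)\big)=L-O(\log L).$$
If $\tau_0=0$, then $\phi_0>1$ and Theorem 1 applies, with $j$ slightly above $2N/K$ when $N>0$.

Assume now that $\tau_0>0$. Fix $\theta\in[0,1)$ such that $1-\theta<\tau_0$, and either $\theta<\phi_0$ or $\theta=0$. The noise will erase a share $1-\theta$ of the margins of a few points, and the adversary will erase the rest. We plant such points and then transfer the conclusion to the true law, in the manner of [1]. Fix a small $\zeta>0$.

*The prior.* If $N=0$, let $J=s=1$ and attach one block of points to one edge. Otherwise let $j=\lceil2(1+3\zeta)N/K\rceil$, $J=Kj$ and $s=2j$, and attach $j$ blocks to each edge. Each block has $q=\lfloor m/(JL^2)\rfloor$ points, so $\log q\sim L$. Each block point receives one of its two endpoints as label, uniformly and independently.

Give every group $m_0=\lfloor(n-Jq)/K\rfloor$ anchors, and put the fewer than $K$ remaining points in group 1. Then $m\le m_0\sim m$, and the number of non-anchors is $n_1\le2m/L^2$.

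Draw $\mu_k\sim\mathcal N(0,\alpha I)$ independently, with
$$\alpha=\Big(1+\Big(\frac{\log K}p\Big)^{1/4}\Big)\frac{\Delta^2}{2p}.$$
By (12), the centers are $\Delta$-separated with probability tending to one. Let $\mathbb P$ be the resulting law of the centers, the labels and $Y$.

Let $c_k$ be the mean of the $Y_a$ over the anchors of group $k$. Put $\omega=\alpha+1/m_0$ and $\lambda=\alpha/\omega$. Then $c_k\sim\mathcal N(0,\omega I)$. The vectors $\varrho_k=\mu_k-\lambda c_k$ are $\mathcal N(0,(\lambda/m_0)I)$ and independent of the anchors. We record that
$$p\lambda^2\omega\sim\frac{\Delta^4}{2\nu^2}=\frac{4L}{\tau^2}.\tag{11}$$

*A planted law.* Under $\mathbb Q_0$, each block independently selects no point with probability $\zeta$, and one uniform point otherwise. Let $S$ be the selected set. A selected point with label $k$ and other endpoint $l$ is shifted by $-\frac12(1-\theta)\lambda(c_k-c_l)$.

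After summing over $S$, the density with respect to $\mathbb P$ is
$$\mathcal Z=\prod_{i=1}^J\big(\zeta+(1-\zeta)\ell_i\big),\qquad \ell_i=\frac1q\sum_{a\in\text{block }i}e^{u_iZ_a-u_i^2/2}.$$
Here $u_i=\frac12(1-\theta)\lambda|c_k-c_l|$ for the edge $\{k,l\}$ of block $i$. Under $\mathbb P$, given the centers, labels and anchors, the $Z_a$ are i.i.d. standard normal.

By (11) and (12), $u_i^2\sim2L(1-\theta)^2/\tau_0^2$ in probability, uniformly in $i$. So for some fixed $x\in(0,1)$, with probability tending to one, $u_i^2\le2(1-x)\log q$ for all $i$.

For independent centered variables, [4] gives $\mathbb E|\sum\xi_a|^{1+x}\le2\sum\mathbb E|\xi_a|^{1+x}$. Conditionally, on the event above, it follows that
$$\mathbb E|\ell_i-1|^{1+x}\lesssim q^{-x}e^{x(1+x)u_i^2/2}\le q^{-x^3}\to0 .$$
Since $-\log\mathcal Z\le\zeta^{-1}\sum_i|\ell_i-1|$, we get $\mathbb P[\mathcal Z<e^{-tJ}]\to0$ for every fixed $t>0$.

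*Removing $\varrho$.* Let $\mathbb Q_1$ be the law of the labels, $S$ and $Y$ obtained from $\mathbb Q_0$ by subtracting $\varrho_k$ from each selected point of group $k$. Under $\mathbb Q_1$, the selected points satisfy (3) with $\beta=\theta\lambda/2$.

Condition on the labels, $S$ and the anchors. Under both laws, the $p$ coordinates of the non-anchors form independent Gaussian vectors in $\mathbb R^{n_1}$, with the same means. Their covariances $C_0$ and $C_1\succcurlyeq I$ differ by $\lambda/m_0$ on at most $2Jn_1$ entries. The eigenvalues $\rho_i$ of $C_1^{-1/2}(C_0-C_1)C_1^{-1/2}$ thus satisfy
$$\sum_i\rho_i^2\le2Jn_1\lambda^2/m_0^2\to0 .$$
By (11), $p\lambda^2/m_0=O(L)$. Hence the chi-square divergence of $\mathbb Q_0$ from $\mathbb Q_1$ satisfies
$$1+\chi^2=\mathbb E\prod_i(1-\rho_i^2)^{-p/2}\le e^{O(J/L)} .$$

*The adversary.* Given the centers, the labels and $Y$, the adversary draws $S$ from its conditional law under $\mathbb Q_0$. This extends $\mathbb P$, and the density of $\mathbb Q_0$ remains $\mathcal Z$.

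The adversary applies the map of Lemma 1 to $(c,(Y_a)_{a\in S})$ and defines, for $a\in G_k$,
$$X_a=\begin{cases}Y'_a&\text{if }a\in S,\\ Y_a+c'_k-c_k&\text{if }a\text{ is an anchor},\\ Y_a+\lambda(c'_k-c_k)&\text{otherwise.}\end{cases}$$
It outputs $X$ if all displacements are at most $\delta$, and $Y$ otherwise. Fix an estimator. Let $\mathcal E$ be the event that the budget is exceeded or that the estimator applied to $X$ has $\operatorname{err}\le N$. It remains to bound $\mathbb P(\mathcal E)$.

*The budget under $\mathbb Q_1$.* If $\theta=0$, nothing moves. Otherwise, by Lemma 1 and (12), outside an event of probability $3Ke^{-\zeta^2p/2}$ every displacement is at most
$$(1+\zeta)\frac{\theta\alpha}2\sqrt{sp}\le(1+\zeta)\sqrt{1+3\zeta}\,\Big(\frac\theta{\phi_0}+o(1)\Big)\delta\le\delta ,$$
provided $\zeta$ is small enough. In this case $J\ll p$. This is clear for $N=0$, and for $N>0$ it follows from $N=4Kp\delta^2/(\phi^2\Delta^4)$ and $\phi_0>0$.

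*The errors under $\mathbb Q_1$.* Condition on $S$ and the labels. The residuals $Y_a-c_k$ of the anchors and $Y_a-\lambda c_k$ of the other unselected points are independent of $(c,(Y_a)_{a\in S})$. Their law does not involve the labels of $S$. By Lemma 1, neither does the law of $X$.

By Lemma 2, $\operatorname{err}$ therefore stochastically dominates a binomial variable with parameters $J$ and $(1-\zeta)/2$. For $N=0$ this gives $\mathbb Q_1(\mathcal E)\le(1+\zeta)/2+o(1)$. For $N>0$ the binomial mean is at least $(1+\zeta)N$, so $\mathbb Q_1(\mathcal E)\le e^{-cJ}$ for some fixed $c>0$.

*Transfer.* For every fixed $t>0$, the Cauchy–Schwarz inequality gives
$$\mathbb P(\mathcal E)\le\mathbb P[\mathcal Z<e^{-tJ}]+e^{tJ}\Big(\mathbb Q_1(\mathcal E)+\sqrt{\chi^2\,\mathbb Q_1(\mathcal E)}\Big).$$
For $N>0$, taking $t=c/4$ shows that $\mathbb P(\mathcal E)\to0$. For $N=0$ we have $\chi^2\to0$, so $\limsup\mathbb P(\mathcal E)\le e^t(1+\zeta)/2$, with $t$ and $\zeta$ arbitrarily small. These bounds are uniform over estimators. Averaging over the prior proves (ii). ∎

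### B.5 Proof of the corollaries

In Corollary 1 we have $K\ll N_*$, and (2) gives $N_*\ll m$. For $N=(1+\varepsilon)N_*$ we get $\tau\to0$ and $\phi=(1+\varepsilon)^{-1/2}$, so Theorem 2(ii) applies.

For the lower bound, note that $\gamma^2\gg\Delta^4/\delta^2\gg\Delta^2\gg\sigma^2\log n$, so $r_*\gg\log n$. Apply Theorem 1(ii) with a small $\varepsilon'$ and $j=\lfloor2(1-2\varepsilon')^2N_*/K\rfloor$.

In Corollary 2, the upper bound is Proposition 1. For the lower bound, suppose first that $\gamma\ge15\delta$. Then $r_*\ge225$, and Theorem 1(i) with $\varepsilon=1/4$ applies. Otherwise $\Delta\le2\delta$. Take two centers at distance $\Delta$, give one point a uniform label among these two, and move its mean to their midpoint. By Lemma 2, $\mathcal P_0(\Delta)\ge1/2$. ∎

## C Subgaussian controls

If $\mathbb Ee^{\langle x,E\rangle}\le e^{x^T\Sigma x/2}$ for all $x$, then by [9]
$$\mathbb P\big[|E|^2>\operatorname{tr}\Sigma+2|\Sigma|_F\sqrt t+2|\Sigma|_{op}\,t\big]\le e^{-t}.$$
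If $E\sim\mathcal N(0,\Sigma)$, then also $\mathbb P\big[|E|^2<\operatorname{tr}\Sigma-2|\Sigma|_F\sqrt t\big]\le e^{-t}$ by [11]. Since $\mathcal V^2\le\gamma\sigma$, in the Gaussian case
$$\mathbb P[|E|>(1+\varepsilon)\gamma]\le e^{-\varepsilon^2r_*/2},\qquad\mathbb P[|E|^2<(1-\varepsilon)\gamma^2]\le e^{-\varepsilon^2r_*/4}.\tag{12}$$

Under Hypothesis 1 the coordinates of $E_a$ may be dependent, and $|E_a|^2$ need not concentrate. The next lemma is enough for our purposes, because $\widehat\Gamma$ tracks $|E_a|^2$ itself.

**Lemma 6.** *If $f$ is affine in each argument, then $\mathbb Ee^{f(E_1,\dots,E_n)}$ does not decrease when the $E_a$ are replaced by independent $\mathcal N(0,\Sigma_a)$ vectors.*

*Proof.* Replace them one at a time, conditioning on the others. ∎

**Lemma 7.** *For $|t|\le1/(2\sigma^2)$, the variable $\xi_{al}$ of Lemma 5 satisfies*
$$\log\mathbb Ee^{t\xi_{al}}\le\Big(1+\frac1m\Big)\frac{t^2\nu^2D_{kl}}{2\Delta^2}.$$

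*Proof.* By Lemma 6 we may assume Gaussian noise. The matrix $A=\Sigma_a^{1/2}\big(\sum_{b\ne a}x_b^2\Sigma_b\big)\Sigma_a^{1/2}$ has $\operatorname{tr}A\le2\mathcal V^4/m$ and $t^2|A|_{op}\le1/(2m)$. Gaussian integration gives
$$\log\mathbb Ee^{t\xi_{al}}=-\tfrac12\log\det(I-t^2A)+\tfrac{t^2}2v^T\Sigma_a^{1/2}(I-t^2A)^{-1}\Sigma_a^{1/2}v\le\frac{t^2(2\mathcal V^4/m+\sigma^2D_{kl})}{2\,(1-1/(2m))}.$$
We conclude using $D_{kl}\ge\Delta^2$. ∎

**Proof of Lemma 3.** Fix a unit vector $x\in\mathbb R^n$. The form $x^THx$ is affine in each $E_a$. Its Gaussian version is $Z^TAZ$, where $Z$ is standard normal and $A$ has blocks $x_ax_b\Sigma_a^{1/2}\Sigma_b^{1/2}\mathbf 1_{a\ne b}$. This matrix satisfies $\operatorname{tr}A=0$, $|A|_F\le\mathcal V^2$ and $|A|_{op}\le\sigma^2$.

By Lemma 6, $\log\mathbb Ee^{ux^THx}\le2u^2\mathcal V^4$ for $|u|\le1/(4\sigma^2)$. Therefore
$$\mathbb P\big[|x^THx|>C(\mathcal V^2\sqrt t+\sigma^2t)\big]\le2e^{-t}.$$

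Put $t_s=s\log(en/s)\ge\max(s,\log n)$. For each support $S$ of size $s$, take a $1/4$-net of the unit sphere with at most $9^s$ points. These nets have at most $e^{4t_s}$ points in total. A union bound with $t=6t_s$ shows that, with probability at least $1-2/n$,
$$|H_{SS}|_{op}\lesssim\mathcal V^2\sqrt{t_{|S|}}+\sigma^2t_{|S|}\quad\text{for all nonempty }S .$$
Taking $S=[n]$ gives the first half of (a).

By [9], $\max_a|E_a|\le\gamma+2\sigma\sqrt{\log n}$ with probability at least $1-1/n$. Part (b) follows from $|\mathbf E_S|_{op}^2\le\max_a|E_a|^2+|H_{SS}|_{op}$ and $\mathcal V^2\le\gamma\sigma$.

For unit vectors $x$ and $y$, the variable $x^T\mathbf Ey$ is subgaussian with variance factor $\sigma^2$. Nets in $\mathbb R^n$ and in the range of $\Pi$, whose dimension is at most $n$, give the second half of (a).

In (c), each $y$ is independent of $E_a$. The subgaussian tail bound and a union bound over $O(n^3)$ choices complete the proof. ∎
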